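# The LM Verification Algorithm Needs $(6/\pi^2+o(1))\,k\ln(n/k)$ Measurements for Very Sparse Signals on the Best Sensing Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of sensing graph can improve the LM verification-based recovery algorithm on very sparse signals. Measurements are noiseless and non-adaptive, false verification is excluded, and the support is a uniformly random set of $k$ out of $n$ positions. As $k\to\infty$ and $n/k\to\infty$, we prove that $(6/\pi^2+o(1))\,k\ln(n/k)$ measurements are necessary and sufficient for recovery with high probability. The lower bound holds for every sensing graph, with no assumption on degrees, cycles or the number of iterations. It is attained by sparse, spatially coupled graphs with unit weights. Consequently, the best success threshold at compression ratio $r_c\to\infty$ is $(1+o(1))\,\pi^2/(6r_c\ln r_c)$. In this limit it is at least $\pi^2/(6\ln^2 2)\approx 3.42$ times the threshold of any random biregular ensemble. We also find, in the sparse limit, the largest fraction of non-zero elements that LM can recover from fewer measurements.

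## I. Introduction

In noiseless compressed sensing, a signal in $\mathbb R^n$ with $k$ non-zero elements is to be recovered from $m$ linear measurements. The non-zero entries of the sensing matrix define a bipartite *sensing graph*. A design is judged by its *oversampling ratio* $r_o=m/k$, or by the largest signal density it can handle at a given *compression ratio* $r_c=n/m$. This density is called the *success threshold*.

Verification-based (VB) algorithms recover the signal by simple local rules on the graph [2], [3]. Eftekhari, Heidarzadeh, Banihashemi and Lambadaris [1] computed the success thresholds of two such algorithms, LM and SBB, on random biregular graphs. They remarked that carefully designed irregular graphs do better. This raises the question of how much any graph can gain.

We answer this question for LM in the sparse limit. The optimal oversampling ratio over all sensing graphs is

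$$r_o=\Big(\frac{6}{\pi^2}+o(1)\Big)\ln\frac nk\qquad(k\to\infty,\ n/k\to\infty).$$

The constant is about $0.608$, while random biregular ensembles need a constant of at least $1/\ln^2 2\approx2.081$. The result is asymptotic in $n/k$, so it does not give the optimum at a fixed ratio such as $r_c=2$. It does not apply to SBB, which attains a bounded oversampling ratio [4]. It shows, in fact, that no graph design can replace the additional verification rule of SBB.

## II. Previous Works and Motivation

Luby and Mitzenmacher [2] introduced LM and derived its density evolution. Zhang and Pfister showed that its node-based and message-based forms are equivalent [5]. They also showed that, for fixed $d_v$, its threshold on $(d_v,d_c)$-regular graphs scales as $d_c^{-d_v/(d_v-1)}$ [4]. Thresholds of VB algorithms have been raised by irregular degrees [2], [6] and by spatial coupling [7]. These works analyze particular ensembles. At small constant density, the only earlier lower bound we know that covers all graphs is $r_o\ge1$, which holds for every decoder [8].

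The closest sharp result concerns group testing. Mézard and Toninelli [9] proved that two-stage testing has optimal constant $1/\ln^2 2$ in the low-density limit. Their lower bound applies the FKG inequality to tests that are read once. LM reads a measurement again whenever one of its non-zero elements is subtracted, and the order of these subtractions depends on the signal. Their argument therefore does not apply, and their bound is false for LM. Density evolution does not give a general lower bound either, because it requires tree-like neighborhoods.

Our lower bound has two parts. First, if the verification order is prescribed in advance, each measurement supplies essentially at most $\pi^2/6$ nats about the support. The reweighting used to prove this is related to entropic independence [12] and to the duality in [13]. Second, on any graph, the relevant part of the true order can almost always be described with $o(k\ln(n/k))$ nats.

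The matching construction combines three known ideas: spatial coupling [7], [11], nearly constant column weights [9], [10], and a second set of measurements that finishes the recovery [3].

## III. Background

### A. Sensing Graphs and Inputs

A sensing graph has a set $V$ of $n$ variable nodes and a set $C$ of $m$ check nodes, or *checks*. We write $N(\cdot)$ for neighborhoods and $S\subseteq V$ for the support of the signal. Throughout,

$$\lambda=\ln(n/k),\qquad \varphi(y)=-\ln(1-e^{-y}),\qquad \int_0^\infty\varphi(y)\,dy=\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}{6}.$$

Entropies are in nats, and $h$ is the binary entropy function. We consider supports of a given size $k$. We also consider the input model of [1], in which each element is non-zero independently with probability $\alpha$.

### B. The LM Algorithm and Its Verification Rules

As in [1], we assume that false verification has probability zero. This holds for any edge weights if the non-zero signal elements are independent and continuously distributed. The two rules of LM then depend only on the graph and on $S$.

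- **Zero Check Node (ZCN):** if every node of $N(c)\cap S$ is verified, all of $N(c)$ becomes verified.
- **Degree One Check Node (DOCN):** if $N(c)$ contains exactly one unverified node, that node becomes verified.

Both rules are monotone. Hence the final verified set does not depend on the schedule, and it can only grow when checks are added or $S$ is made smaller. We call $S$ *recoverable* if this set is $V$.

## IV. Serial Interpretation of the LM Algorithm

### A. Definitions and Setup

Number the checks, and let $S$ be recoverable. Apply ZCN until nothing changes. If some node is still unverified, take the first check with exactly one unverified neighbor and verify that neighbor. This neighbor lies in $S$, since otherwise ZCN would apply. Repeat these two steps until every node is verified.

This run defines a linear order $\prec$ on $S$. Let $\operatorname{last}(c)$ be the last node of $N(c)\cap S$. If there is none, let $\operatorname{last}(c)=\bot$, a symbol that precedes all nodes. Put

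$$\Lambda_v(S)=\{c:\operatorname{last}(c)=v\},\qquad v\in S\cup\{\bot\}.$$

**Lemma 1.** *If $S,S'$ are recoverable and $\Lambda_v(S)=\Lambda_v(S')$ for all $v\in(S\cap S')\cup\{\bot\}$, then $S=S'$.*

*Proof.* Suppose both runs begin with the same non-zero nodes $v_1,\dots,v_i$, where $i\ge0$. In both runs, ZCN then applies exactly to the checks in $\Lambda_\bot\cup\Lambda_{v_1}\cup\dots\cup\Lambda_{v_i}$. The verified sets therefore agree. So both runs stop, or both select the same $v_{i+1}$. ∎

### B. Templates

Let $\Omega=V\times\{1,\dots,B\}$. We call its elements *items*, and their second coordinates *labels*. A *template with $B$ labels* assigns a linearly ordered subset $\Omega_c\subseteq\Omega$ to each check $c$.

The template *fits* a recoverable set $S$ if each node of $S$ can be given one label so that the resulting set $X\subseteq\Omega$ satisfies the following for every $c$:

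- if $\operatorname{last}(c)=\bot$, then $X\cap\Omega_c$ is empty;
- otherwise $X\cap\Omega_c$ is non-empty, and its top item is $\operatorname{last}(c)$ with its label.

Thus a template prescribes the order at each check in advance, up to the choice of labels.

## V. Asymptotic Analysis Framework

### A. Main Results

**Theorem 1 (lower bound).** *For every $\delta\in(0,1)$ there is $\lambda_0$ with the following property. Let $k\ge1$ and $\lambda=\ln(n/k)\ge\lambda_0$. On any sensing graph with*

$$m\le(1-\delta)\frac6{\pi^2}k\lambda,$$

*at most a fraction $e^{-k}$ of the supports of size $k$ are recoverable by LM.*

**Theorem 2 (construction).** *For every $\delta\in(0,1)$ there are $\lambda_0$ and $\kappa$ with the following property. If $k\ge1$ and $\lambda\ge\lambda_0$, there is a random sensing graph with variable degrees at most $\kappa\lambda$ and*

$$m\le(1+\delta)\frac6{\pi^2}k\lambda,$$

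*on which each fixed support of size at most $k$ is recoverable by LM with probability at least $1-\kappa/k$.*

The rest of this section proves Theorem 1. Theorem 2 is proved in Section VI.

### B. The Supports That Fit One Template

**Lemma 2.** *For any $\theta\in(0,1)$, a template with $B$ labels fits at most*

$$\exp\Big(k\ln B+\theta k(\lambda+1)+\frac{1-\theta}{\theta}\cdot\frac{\pi^2}{6}\,m\Big)$$

*recoverable supports of size $k$.*

*Proof.* Choose one labeled set $X$ for each such support. Let $\mathcal X$ be the resulting family, which we may assume is non-empty.

*Step 1: reweighting.* For $x\in[0,\infty)^\Omega$, write $x(A)=\sum_{i\in A}x_i$ and

$$Z(x)=\sum_{X\in\mathcal X}\Big(e^{-x(\Omega)}\prod_{i\in X}x_i\Big)^{\theta}.$$

This function is continuous, positive somewhere, and tends to zero at infinity. Fix a maximizer $x$. Draw $X\in\mathcal X$ with probability proportional to its term in $Z(x)$.

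Let $q_i=\Pr[i\in X]$. Multiplying $x_i$ by $z>0$ multiplies $Z$ by $e^{\theta x_i(1-z)}(1-q_i+q_iz^\theta)$. This factor is maximal at $z=1$, so differentiation gives

$$\Pr[i\in X]=x_i.\tag{1}$$

Now let $A\subseteq\Omega$, $j\notin A$ and $y\in[0,1]$. Set $x$ to zero on $A$ and multiply $x_j$ by $1-y$. Since $Z$ does not increase and $(1-y)^\theta\ge1-y$, we obtain

$$\Pr[X\cap A=\emptyset,\ j\notin X]+(1-y)\Pr[X\cap A=\emptyset,\ j\in X]\le e^{-\theta(x(A)+yx_j)}.\tag{2}$$

*Step 2: an entropy bound.* Let $p_{c,i}$ be the probability that $i$ is the top item of $X\cap\Omega_c$. Let $p_{c,\bot}=\Pr[X\cap\Omega_c=\emptyset]$ and $x_\bot=1$. By (1), $p_{c,i}\le x_i$. We read $0/0$ as $0$.

Consider a separate random experiment. Give each $v\in V$ an independent uniform label, producing an item $i$. Then form a set $\widehat\Lambda_v$ by including each check $c$ independently with probability $p_{c,i}/x_i$. Form $\widehat\Lambda_\bot$ in the same way, with probabilities $p_{c,\bot}$.

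For $X\in\mathcal X$ with support $S$, consider the event that the experiment reproduces the labels of $X$ and all the sets $\Lambda_v(S)$, $v\in S\cup\{\bot\}$. Let $\nu(X)$ be its probability. By Lemma 1 these events are disjoint, so $\sum_X\nu(X)\le1$. Gibbs' inequality and (1) give

$$H(X)\le-\mathbb E\ln\nu(X)=k\ln B+\sum_{c\in C}I_c,\qquad I_c:=\sum_{i\in\Omega_c\cup\{\bot\}}x_i\,h(p_{c,i}/x_i).\tag{3}$$

*Step 3: the contribution of one check.* List $\Omega_c$ from the top down, followed by $\bot$. Starting at $0$, assign to these elements consecutive intervals of lengths $x_i$. Let $f=p_{c,i}/x_i$ on the interval of $i$, and let $f=0$ after the last interval. Then $f$ is a probability density with values in $[0,1]$, and $I_c=\int_0^\infty h(f(u))\,du$.

We claim that

$$\int_u^\infty f\le e^{-\theta u}\qquad(u\ge0).\tag{4}$$

On the interval of an item $j$, this is (2) with $A$ the set of items above $j$. At $u=x(\Omega_c)+y$ with $0\le y\le1$, the left side equals $(1-y)p_{c,\bot}\le e^{-y}e^{-\theta x(\Omega_c)}$. For larger $u$ it is zero. This proves (4).

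Apply the inequality $h(f)\le-f\ln q-(1-f)\ln(1-q)$ with $q=e^{-\theta u}$:

$$h(f(u))\le\varphi(\theta u)+f(u)\ln(e^{\theta u}-1).$$

The function $\ln(e^{\theta u}-1)$ is increasing. By (4), its mean under $f$ is at most its mean under the density $\theta e^{-\theta u}$, which is $\int_0^1\ln\frac{1-q}{q}\,dq=0$. Hence

$$I_c\le\int_0^\infty\varphi(\theta u)\,du=\frac{\pi^2}{6\theta}.\tag{5}$$

*Step 4: counting.* By (1) and subadditivity, $H(X)\le\sum_{i\in\Omega}h(x_i)\le\sum_{i\in\Omega}(x_i-x_i\ln x_i)$. The definition of the law of $X$ therefore gives

$$\ln Z(x)=H(X)-\theta\sum_{i\in\Omega}(x_i-x_i\ln x_i)\le(1-\theta)H(X).$$

Comparing $x$ with the constant vector $k/(nB)$ gives

$$\ln Z(x)\ge\ln|\mathcal X|-\theta k(\lambda+1+\ln B).$$

These two inequalities, together with (3) and (5), prove the lemma. ∎

### C. Two Counting Lemmas

We cannot use a node's position in $\prec$ as its label, because $\ln k$ may be far larger than $\lambda$. The next lemma shows that local information about an order is much cheaper. It is a variant of the familiar fact that an acyclic orientation is determined by its out-degrees.

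**Lemma 3.** *Let $A_1,\dots,A_r$ be subsets of a set $U$ with $|U|\le u$, where $u>0$ is real. Let $D\ge1$ be an integer. For a linear order on $U$, record the ordered list of the first $\min(D,|A_j|)$ elements of each $A_j$. The number of possible records is at most $\big(e(1+rD^2/u)\big)^u$.*

*Proof.* Give the entries of each list the weights $D,D-1,\dots$ in order, and let $d(w)$ be the total weight received by $w\in U$.

Suppose two orders give the same vector $d$, and let $\tau(w)$ be the position of $w$ in the first order. Among all ordered lists of the prescribed length from $A_j$, the list of the first order uniquely minimizes the weighted sum of $\tau$. For both orders, these sums add up over $j$ to $\sum_w d(w)\tau(w)$. So all the lists agree, and $d$ determines the record.

Since $\sum_w d(w)\le rD^2$, there are at most $\binom{rD^2+|U|}{|U|}$ vectors $d$. This is at most the stated bound, which increases with $u$. ∎

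Given sets $\mathcal L(v)\subseteq V$ for $v\in V$, call $v\in S$ *$\mathcal L$-predictable* if $v\in\mathcal L(v')$ for some $v'\in S$ with $v'\prec v$.

**Lemma 4.** *Let $\mu,\eta>0$, and suppose $|\mathcal L(v)|\le e^{\lambda-\mu}$ for all $v$. The recoverable $k$-sets with more than $\eta k$ predictable nodes form at most a fraction $(4e)^ke^{-\mu\eta k}$ of all $k$-sets.*

*Proof.* For each predictable node, choose as its parent an earlier node that predicts it. This makes $S$ a rooted forest. As an ordered forest it has at most $4^k$ possible shapes.

If there are $j$ non-roots, the roots can be chosen in $\binom n{k-j}\le e^{k+(k-j)\lambda}$ ways. Each non-root has at most $e^{\lambda-\mu}$ choices given its parent. The claim follows from $j>\eta k$ and $\binom nk\ge e^{k\lambda}$. ∎

We also use the standard bound $(er/u)^u$ on the number of subsets of size at most $u$ in a set of size at most $r$, valid for real $0<u\le r$.

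### D. Few Templates Suffice

**Lemma 5.** *Let $\lambda$ be sufficiently large, and take any graph with $m\le k\lambda$. There is a family of $\exp(O(k\lambda^{7/8}))$ templates, each with $\exp(O(\lambda^{3/4}))$ labels, such that all but at most $e^{-2k}\binom nk$ recoverable $k$-sets are fitted by a member of the family. All constants are absolute.*

*Proof.* Set

$$t=\lceil\lambda\rceil,\quad T=t^2,\quad L=t^4,\quad \varepsilon=\lambda^{-1/2},\quad \eta=\lambda^{-1/8},\quad \mu_1=\lambda^{1/4},\quad \mu_2=\lambda^{3/4}.$$

For each recoverable $S$ we build increasingly detailed data $\mathcal D_1,\mathcal D_2,\mathcal D_3$, discarding a few sets $S$ along the way. The template will depend only on $\mathcal D_3$.

Step 1 reduces the degrees. Steps 2 and 3 provide two ways to tell apart the last two nodes of a check. Steps 4 and 5 assemble the template and show that one of the two ways always works.

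*Step 1: reducing the degrees.* Given $R\subseteq S$, let $a(c)$ be the last node of $R\cap N(c)$, or $\bot$ if there is none. Call $v\in S\cap N(c)$ *live at $c$* if $a(c)\prec v$. Nodes of $R$ are never live, and enlarging $R$ can only remove live incidences.

Put each node of $S$ in $R$ independently with probability $1/\lambda$. If a check has more than $T$ neighbors in $S$ and none of the last $T$ was chosen, add its last neighbor to $R$. The expected size of $R$ is at most $k/\lambda+me^{-T/\lambda}\le2k/\lambda$. Fix an outcome with at most this size.

Every check now has at most $T$ live nodes. So at most $mT/L\le k/\lambda$ nodes are live at more than $L$ checks. Add these to $R$. Then $|R|\le3k/\lambda$, every check has at most $T$ live nodes, and every node is live at no more than $L$ checks.

For every $v\in V$, sort the checks $c\in N(v)$ by increasing $a(c)$, breaking ties by check number. Let $M(v)$ be the ordered list of the first $\min(L,|N(v)|)$ of them. For $v\in S$, the checks at which $v$ is live form an initial segment of $M(v)$.

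Let $\mathcal D_1$ consist of $R$, the map $a$, and all the lists $M(v)$. We count its values as follows.

- There are $e^{O(k)}$ choices of $R$.
- Lemma 3, with the reversed order, the sets $R\cap N(c)$ and $D=1$, gives $e^{O(k)}$ choices of $a$.
- Given $a$, the list $M(v)$ is determined by the first $L$ elements of $\{a(c):c\in N(v)\}\setminus\{\bot\}$, in order. Lemma 3 with $r=n$, $D=L$ and $u=3k/\lambda$ gives $e^{O(k)}$ choices for all the lists together.

Thus $\mathcal D_1$ takes $e^{O(k)}$ values.

*Step 2: similar checks.* Put $M(c)=\{v\in V:c\in M(v)\}$. Call $c$ *large* if $|M(c)|>tLe^\lambda$, and *small* otherwise. Since $\sum_c|M(c)|\le nL$, at most $k/t$ checks are large.

Call two small checks $c,c'$ *similar* if $c=c'$ or $|M(c)\cap M(c')|>e^{\lambda-\mu_1}$. Because $\sum_{c'}|M(c)\cap M(c')|\le L|M(c)|$, a small check is similar to at most $1+tL^2e^{\mu_1}\le e^{2\mu_1}$ checks.

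Let $\mathcal L_1(v')$ be the union of $M(c)\cap M(c')$ over all pairs of small, non-similar checks $c,c'\in M(v')$. Then

$$|\mathcal L_1(v')|\le L^2e^{\lambda-\mu_1}\le e^{\lambda-\mu_1/2}.$$

Discard $S$ if more than $\eta k$ of its nodes are $\mathcal L_1$-predictable. The sets $\mathcal L_1(v')$ depend only on $\mathcal D_1$. By Lemma 4 and a union bound over $\mathcal D_1$, the fraction of $k$-sets discarded is at most

$$\exp\big(O(k)-k\lambda^{1/8}/2\big).\tag{6}$$

*Step 3: reference nodes.* If a check has at least two live nodes, its *final pair* is $(v',v)$, where $v'\prec v$ are the last two. Let $\Gamma$ be the simple graph on $S$ whose edges are the final pairs. Given $W\subseteq S$, call a final pair $(v',v)$ *separated* if each of $v'$ and $v$ has a $\Gamma$-neighbor in $W$ lying strictly between $v'$ and $v$.

Put each node of $S$ in $W$ independently with probability $\varepsilon$. List the earlier $\Gamma$-neighbors of a node $v$ from the latest backwards. For the $j$th of them, the probability that no neighbor of $v$ in $W$ lies in between is $(1-\varepsilon)^{j-1}$. The same holds for the later neighbors, listed forwards. So the expected number of non-separated pairs is at most $2k/\varepsilon$. By Markov's inequality, we can fix $W$ with $|W|\le3\varepsilon k$ and at most $6k/\varepsilon$ non-separated pairs.

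For $v\in V$, let $K(v)$ be the set of nodes of $W$ that are live at some check of $M(v)$. Then $|K(v)|\le LT$. If $v\in S$, the set $K(v)$ contains every $\Gamma$-neighbor of $v$ in $W$. For small $c$, put $K(c)=\bigcup_{v\in M(c)}K(v)$. This set has size at most $tL^2Te^\lambda\le e^{2\lambda}$.

Let $\mathcal D_2$ consist of $\mathcal D_1$, the set $W$, the number of checks at which each node of $W$ is live, and the order $\prec$ on each $K(c)$. The first three of these determine all the sets $K(v)$ and $K(c)$. By the subset bound and Lemma 3 with $U=W$, the data $\mathcal D_2$ take $\exp(O(\varepsilon k\lambda))=\exp(O(k\lambda^{1/2}))$ values.

For a small check $c$, give $w\in K(c)$ the weight $|\{v\in M(c):w\in K(v)\}|$. Scan $K(c)$ in order. *Mark* the current element whenever the weight accumulated since the previous mark, including the current weight, exceeds $e^{\lambda-\mu_2}$. This produces at most $tL^2Te^{\mu_2}$ marks. A *run* is a maximal interval of unmarked elements of $K(c)$. Each run has weight at most $e^{\lambda-\mu_2}$.

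Let $\mathcal L_2(v')$ be the set of nodes $v$ for which there is a small $c$ such that $v,v'\in M(c)$ and some run of $K(c)$ meets both $K(v)$ and $K(v')$. Given $v'$, there are at most $L$ choices of $c$ and then at most $LT$ choices of the run. So

$$|\mathcal L_2(v')|\le L^2Te^{\lambda-\mu_2}\le e^{\lambda-\mu_2/2}.$$

Discard $S$ if more than $\eta k$ of its nodes are $\mathcal L_2$-predictable. The sets $\mathcal L_2(v')$ depend only on $\mathcal D_2$, so the fraction discarded is at most

$$\exp\big(O(k\lambda^{1/2})-k\lambda^{5/8}/2\big).\tag{7}$$

For large $\lambda$, the sum of (6) and (7) is at most $e^{-2k}$. From now on, suppose that $S$ has not been discarded.

*Step 4: the template.* For each non-separated pair that is the final pair of some small check, select one such small check. Call it a *token*, *owned* by the later node of the pair. The set $P$ of tokens has size at most $6k/\varepsilon$. Order the tokens by their owners under $\prec$, breaking ties by check number. Let $P(c)$ be the set of tokens similar to $c$, with $P(c)=\emptyset$ for large $c$.

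Let $F$ be the set of nodes of $S$ that have at least one of the following properties:

- the node is $\mathcal L_1$-predictable or $\mathcal L_2$-predictable;
- it equals $\operatorname{last}(c)$ for some large $c$;
- it owns more than $6/(\varepsilon\eta)$ tokens.

Then $|F|\le4\eta k$. Let $Q(c)$ consist of the marks of $c$ (there are none if $c$ is large) and the nodes of $F$ that are live at $c$. For $v\in V$, put $Q(v)=\bigcup_{c\in M(v)}Q(c)$. Its size is at most $L(tL^2Te^{\mu_2}+T)\le e^{2\mu_2}$.

The data $\mathcal D_3$ consist of $\mathcal D_2$ and the entries of the following table. Each count is conditional on the preceding data.

| Additional data | Logarithm of the number of choices |
|---|---|
| $F$, and the number of checks at which each of its nodes is live | $O(\eta k\lambda)=O(k\lambda^{7/8})$ |
| The order on each $Q(v)$ (Lemma 3, $U=W\cup F$, $u=7\eta k$) | $O(\eta k\lambda)=O(k\lambda^{7/8})$ |
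| The set $P\subseteq C$ | $O(k\lambda^{1/2}\ln\lambda)$ |
| The order on each $P(c)$ (Lemma 3, $U=P$, $u=6k/\varepsilon$) | $O(k\mu_1/\varepsilon)=O(k\lambda^{3/4})$ |

So $\mathcal D_3$ takes $\exp(O(k\lambda^{7/8}))$ values.

We now define a template from $\mathcal D_3$ alone. A label of $v$ is either a symbol $*$ or a triple $(j,b,Y)$ with

$$0\le j\le|M(v)|,\qquad 0\le b\le|Q(v)|,\qquad Y\subseteq M(v),\quad |Y|\le 6/(\varepsilon\eta)=6\lambda^{5/8}.$$

Each node has $\exp(O(\lambda^{3/4}))$ labels, which we number arbitrarily. The item $(v,(j,b,Y))$ belongs to $\Omega_c$ if $c$ is among the first $j$ checks of $M(v)$. It has two keys at $c$:

1. the number of elements of $Q(c)$ among the first $b$ elements of $Q(v)$;
2. the largest position in $P(c)$ of a member of $Y$, counting positions from $1$, or $0$ if $Y\cap P(c)=\emptyset$.

Order these items lexicographically by their keys, with larger keys higher and ties broken by a fixed rule. If $a(c)\ne\bot$, add $(a(c),*)$ at the bottom of $\Omega_c$.

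*Step 5: the template fits $S$.* Give the nodes of $R$ the label $*$. For $v\in S\setminus R$, let $j$ be the number of checks at which $v$ is live, and let $b=|\{w\in Q(v):w\preceq v\}|$. Let $Y$ be the set of tokens owned by $v$ if $v\notin F$, and let $Y=\emptyset$ otherwise. This is a valid label, since $v$ is live at each token it owns.

With these labels, $X\cap\Omega_c$ consists of the live nodes of $c$, together with $a(c)$ at the bottom if $a(c)\ne\bot$. The fitting condition is immediate when $c$ has at most one live node.

Otherwise, let $(v',v)$ be the final pair of $c$, so that $v=\operatorname{last}(c)$. For a live node $z$ we have $Q(c)\subseteq Q(z)$, so its first key is $|\{w\in Q(c):w\preceq z\}|$. This key is non-decreasing in $z$. If some $w\in Q(c)$ satisfies $v'\prec w\preceq v$, then $v$ has the strictly largest first key, as required.

Suppose there is no such $w$. Then $v\notin F$, since otherwise $w=v$ would qualify. Hence $c$ is small, and $v$ lies in neither $\mathcal L_1(v')$ nor $\mathcal L_2(v')$.

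If $(v',v)$ were separated, both $K(v')$ and $K(v)$ would contain an element strictly between $v'$ and $v$. No mark of $c$ lies in that interval, so these elements would belong to the same run of $K(c)$. This contradicts $v\notin\mathcal L_2(v')$.

The pair is therefore non-separated, and it has a token $c_0$ owned by $v$. Both $v'$ and $v$ lie in $M(c)\cap M(c_0)$. Since $v\notin\mathcal L_1(v')$, the checks $c$ and $c_0$ are similar, and so $c_0\in P(c)$. Every token owned by an earlier node precedes $c_0$. Thus $v$ has a maximal first key and the strictly largest second key, which makes it the top item. ∎

### E. Proof of Theorem 1

Apply Lemma 2, with $\theta=\sqrt{1-\delta}$, to each template from Lemma 5. We have $\pi^2m/6\le\theta^2k\lambda$ and $\binom nk\ge e^{k\lambda}$. The fraction of recoverable $k$-sets is therefore at most

$$e^{-2k}+\exp\Big(O(k\lambda^{7/8})+\big(\theta+\theta(1-\theta)-1\big)k\lambda\Big)=e^{-2k}+\exp\Big(O(k\lambda^{7/8})-(1-\theta)^2k\lambda\Big).$$

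For $\lambda\ge\lambda_0(\delta)$ this is at most $2e^{-2k}\le e^{-k}$. ∎

## VI. Asymptotically Optimal Sensing Graphs

### A. Construction

Choose $\gamma>0$ with $(1+\gamma)^4\le1+\delta$. Since $\varphi$ is decreasing, $\tau\sum_{s=1}^w\varphi(s\tau)\ge\int_\tau^{(w+1)\tau}\varphi$. We can therefore choose $\tau>0$, an integer $w$, and then $\xi\in(0,e^{-w\tau})$, such that

$$\sigma:=-\sum_{s=1}^w\ln(1-e^{-s\tau}+\xi)\quad\text{satisfies}\quad\tau\sigma\ge\frac{\pi^2}{6(1+\gamma)}.$$

In this section, implicit constants depend only on $\delta$. Put

$$J=\lceil w/\gamma\rceil,\qquad k_1=(1+\gamma)k/J,\qquad d=\lceil(\lambda+1)/\sigma\rceil,\qquad m_0=\lceil k_1d/\tau\rceil.$$

Assign each variable node to one of the groups $V_1,\dots,V_J$. This choice and all those below are uniform and independent. There are two kinds of checks.

- **Layers.** There are $J+w-1$ layers of $m_0$ checks each. A node of $V_i$ chooses $d$ checks, with replacement, in each of the layers $i,\dots,i+w-1$. Repeated edges are merged.
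- **Banks.** Each group has three private banks of $32k$ checks each. Every node of the group chooses one check in each of these banks.

All weights equal one. The variable degrees are at most $wd+3=O(\lambda)$. The number of checks is

$$m=(J+w-1)m_0+96Jk\le(1+\gamma)^2\frac{k\lambda}{\tau\sigma}+O(k)\le(1+\delta)\frac6{\pi^2}k\lambda$$

for large $\lambda$.

### B. Proof of Theorem 2

Fix $S$ with $|S|\le k$. We show that the following four properties hold together with probability $1-O(1/k)$.

*(a) Each group contains at most $k_1$ nodes of $S$.* This follows from Chebyshev's inequality.

*(b) For all $i\le J$ and $s\le w$, at least a fraction $e^{-s\tau}-\xi$ of the checks in layer $i+s-1$ are $i$-clean.* Here a check is *$i$-clean* if it has no neighbor in $S\cap(V_i\cup\dots\cup V_J)$.

Condition on a group assignment satisfying (a). Among $V_i,\dots,V_J$, only groups with index at most $i+s-1$ meet this layer. Their non-zero nodes make at most $sk_1d\le s\tau m_0$ choices in it. For large $\lambda$, the expected clean fraction is thus at least $(1-1/m_0)^{s\tau m_0}\ge e^{-s\tau}-\xi/2$. The indicators of clean checks are pairwise non-positively correlated, so the fraction has variance at most $1/m_0=O(1/k)$. Chebyshev's inequality gives (b).

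*(c) There are at most $k$ survivors.* A *survivor* is a node of some $V_i\setminus S$ that has no $i$-clean neighbor in the layers.

Condition on the groups and on the layer edges of $S$, and assume (b). The zero nodes are then survivors independently, each with probability at most

$$\prod_{s=1}^w(1-e^{-s\tau}+\xi)^d=e^{-d\sigma}\le\frac{k}{en}.$$

The number of survivors has mean and variance at most $k/e$, which gives (c).

*(d) Let $U_i$ consist of the non-zero nodes and the survivors in $V_i$. Every non-empty subset of $U_i$ contains exactly one neighbor of some bank check of group $i$.*

The sets $U_i$ are independent of the bank edges, and $|U_i|\le2k$ under (c). Suppose a subset of size $s$ violates (d). Then $s\ge2$, and in each bank at least $s/2$ of its $s$ choices repeat an earlier choice. For one bank this has probability at most $2^s(s/32k)^{s/2}$. The failure probability for a group is therefore at most

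$$\sum_{s=2}^{2k}\Big(\frac{2ek}{s}\Big)^s8^s\Big(\frac{s}{32k}\Big)^{3s/2}\le\sum_{s=2}^{2k}\Big(\frac{s}{16k}\Big)^{s/2}=O(1/k).$$

Now assume (a)–(d), and suppose that $V_1,\dots,V_{i-1}$ are verified. ZCN applies to every $i$-clean check and verifies $V_i\setminus U_i$. By (d), repeated use of DOCN on the banks then verifies $U_i$. Induction on $i$ shows that $S$ is recoverable. ∎

## VII. Success Thresholds and Comparison with Biregular Graphs

### A. The Best Success Threshold

Let each signal element be non-zero independently with probability $\alpha$. Following [1], let $\alpha^{(stop)}$ be the expected number of non-zero elements that LM leaves unverified, divided by $n$. Let $\alpha^*(r_c)$ be the supremum of those $\alpha$ for which some sequence of graphs with $m\le n/r_c$ has $\alpha^{(stop)}\to0$ as $n\to\infty$.

**Theorem 3.** *Fix $\rho>0$. Let $A_n(\alpha)$ be the minimum of $\alpha^{(stop)}$ over all graphs with $m\le\rho\,\frac6{\pi^2}\,n\alpha\ln\frac1\alpha$. Then*

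$$\lim_{\alpha\to0}\ \limsup_{n\to\infty}\ \Big|\frac{A_n(\alpha)}{\alpha}-\max(1-\rho,0)\Big|=0.$$

*Moreover,*

$$\alpha^*(r_c)=(1+o(1))\frac{\pi^2}{6\,r_c\ln r_c}\qquad(r_c\to\infty).$$

*Proof.* For the upper bound on $A_n$, take $\beta\in(0,1]$ and $\delta\in(0,1)$ with $(1+\delta)^2\beta<\rho$. Apply Theorem 2 to $n'=\lfloor\beta n\rfloor$ of the nodes, with $k=\lceil(1+\delta)\alpha n'\rceil$. For small $\alpha$ and large $n$, the number of checks is within the budget. All $n'$ nodes are recovered with probability $1-o(1)$, and by averaging the same holds for some fixed graph. Hence $A_n/\alpha\le1-\beta+o(1)$. We can take $\beta$ arbitrarily close to $\min(\rho,1)$, and $\beta=1$ if $\rho>1$.

For the lower bound, let $\rho<1$ and $0<\beta<1-\rho$. Choose $\delta>0$ with $\rho+(1+\delta)\beta<1-\delta$. Fix a graph within the budget, and condition on $|S|=k$, where $|k-\alpha n|\le n^{2/3}$. Let $q$ be the probability that at most $k'=\lfloor\beta k\rfloor$ non-zero nodes remain unverified.

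Append the checks of an independent graph from Theorem 2 with parameters $n,k'$. The combined graph recovers $S$ whenever the set of remaining non-zero nodes is recoverable on the appended graph. This has probability at least $q(1-\kappa/k')$. For small $\alpha$ and large $n$, the combined graph has at most $(1-\delta)\frac6{\pi^2}k\ln\frac nk$ checks. Theorem 1 then gives $q(1-\kappa/k')\le e^{-k}$. So $q\to0$ uniformly, and $A_n/\alpha\ge\beta-o(1)$. Letting $\beta$ tend to $1-\rho$ proves the first claim.

We have shown that, for small $\alpha$, the limit $\alpha^{(stop)}\to0$ is attainable if $\rho>1$ and unattainable if $\rho<1$. On any fixed graph, $\alpha^{(stop)}$ is non-decreasing in $\alpha$. The formula for $\alpha^*$ follows by solving $\rho\frac6{\pi^2}\alpha\ln\frac1\alpha=1/r_c$ for small $\alpha$ and letting $\rho\to1$ from either side. ∎

### B. Biregular Graphs

Consider the random $(d_v,d_c)$-regular ensemble with $d_v\ge2$. Let $x_\ell$ and $y_\ell$ be the probabilities that a message from a non-zero node and from a zero node, respectively, is unverified at iteration $\ell$. The density evolution of LM [2] starts at $x_0=y_0=1$ and reads

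$$x_{\ell+1}=\Big(1-\big(1-\alpha x_\ell-(1-\alpha)y_\ell\big)^{d_c-1}\Big)^{d_v-1},\qquad y_{\ell+1}=\Big(1-(1-\alpha x_\ell)^{d_c-1}\Big)^{d_v-1}.$$

Success means $x_\ell\to0$. The node-based form of LM has the same threshold [5].

**Proposition 1.** *Fix $\delta\in(0,1)$. For all sufficiently small $\alpha$, density evolution fails for every biregular ensemble with $d_v/d_c\le(1-\delta)\,\alpha\ln(1/\alpha)/\ln^2 2$.*

*Proof.* We show by induction that $x_\ell\ge1-\delta/2$ and $y_\ell\ge\alpha^{1-\delta/2}$. Apply the elementary inequality $u\varphi(u)\le\ln^2 2$ at $u=\alpha x_\ell(d_c-1)$. Since $(d_v-1)/(d_c-1)\le d_v/d_c$,

$$y_{\ell+1}\ge e^{-(d_v-1)\varphi(u)}\ge\alpha^{(1-\delta)/(1-\delta/2)}\ge\alpha^{1-\delta/2}.$$

Next, for small $\alpha$ we have $(1-\alpha)y_\ell(d_c-1)\ge\omega d_v$, where $\omega=\alpha^{-\delta/2}/(10\ln(1/\alpha))$ tends to infinity as $\alpha\to0$. Hence $x_{\ell+1}\ge1-d_ve^{-\omega d_v}\ge1-1/\omega\ge1-\delta/2$. ∎

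The LM thresholds of the ensembles in [1] are therefore at most $(1+o(1))\ln^2 2/(r_c\ln r_c)$ as $r_c\to\infty$. The graphs of Section VI exceed this bound by the factor $\pi^2/(6\ln^2 2)\approx3.42$, and by Theorem 3 no sensing graph does asymptotically better.
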